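# The Complexity of Bounded-Degree Spin Systems with Local Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the complexity of approximating the partition function of a $q$-spin system with arbitrary local fields on graphs of maximum degree $\Delta$. The classification covers every $\Delta\ge3$ and every symmetric, irreducible interaction matrix with non-negative rational entries. The boundary of tractability depends on one number, the largest cross-ratio $\rho$ of the matrix. If $\rho\le(\Delta/(\Delta-2))^2$ there is a fully polynomial randomised approximation scheme, and there is a deterministic one if the inequality is strict. For larger $\rho$, the problem is equivalent to approximately counting independent sets in bipartite graphs if the spins can be ordered monotonically. Otherwise it is NP-hard to approximate, even within an exponential factor. In particular, for every $q>2$, the ferromagnetic Potts model with arbitrary local fields passes from polynomial time to NP-hardness exactly at the edge weight $\Delta/(\Delta-2)$.

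## 1 Introduction

### 1.1 Spin systems with local fields

A spin system with spins $[q]=\{1,\dots,q\}$ is specified by a symmetric $q\times q$ *interaction matrix* $A$ with non-negative entries. Let $G=(V,E)$ be a simple graph in which each vertex $v$ carries a *local field* $\mu_v:[q]\to\mathbb Q_{\ge0}$. The partition function is

$$Z(G,\mu)=\sum_{\sigma:V\to[q]}\ \prod_{(u,v)\in E}A(\sigma(u),\sigma(v))\prod_{v\in V}\mu_v(\sigma(v)).$$

In the ferromagnetic Potts model, $A$ has an edge weight $\lambda>1$ on the diagonal and $1$ elsewhere. The case $q=2$ is the ferromagnetic Ising model.

Goldberg and Jerrum [16] discovered that local fields separate these two models. Approximating the Ising partition function is equivalent to approximately counting independent sets in bipartite graphs, whereas the Potts model with $q>2$ is NP-hard to approximate. Later work [6, 17] showed that every non-trivial interaction matrix behaves in one of these two ways.

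These results put no bound on the degree. When the degree is bounded, a sufficiently weak interaction is tractable whatever the fields, and one would like to know where hardness begins. For antiferromagnetic two-spin systems it begins at the uniqueness threshold of the regular tree [13, 20, 25, 26, 27]. Systems with more spins are much less well understood, and algorithms and hardness results have mostly been obtained one model at a time (see [12, 14]). We show that, with arbitrary local fields, a single formula gives the exact threshold for all of them.

Two definitions are needed. Let $H$ be the graph on $[q]$, possibly with loops, whose edges are the positive entries of $A$. Write $\Gamma(a)$ for the set of neighbours of $a$ in $H$. We assume that $A$ is *irreducible*, meaning that $H$ is connected and has an edge. Little is lost by this. On a connected graph $G$ the partition function is a sum over the components of $H$, and the fields can switch off all components but one.

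Two spins have *equal parity* if they are joined by a walk of even length in $H$. There are two parity classes if $H$ is bipartite, and one otherwise. A *pair* is a set of two distinct spins of equal parity. The *cross-ratio* of $A$ is

$$\rho(A)=\max\frac{A(a,c)\,A(b,d)}{A(a,d)\,A(b,c)}\in[1,\infty], \tag{1}$$

where $a$ and $b$ have equal parity, $c\in\Gamma(a)$ and $d\in\Gamma(b)$. A zero denominator gives the value $\infty$. Thus $\rho(A)$ is finite exactly when spins of equal parity have the same neighbours. This happens when $A$ is positive or $H$ is complete bipartite, and in no other case.

We call $A$ *monotone* if $[q]$ has a linear order in which

$$A(a,c)A(b,d)\ge A(a,d)A(b,c)$$

for all pairs $a<b$ and $c<d$.

### 1.2 The complexity of approximate counting

A randomised approximation scheme for a function $f$ receives an instance $x$ and a tolerance $\varepsilon\in(0,1)$. With probability at least $3/4$, it returns a value within a factor $e^{\varepsilon}$ of $f(x)$. It is an *FPRAS* if its running time is polynomial in $|x|$ and $1/\varepsilon$, and an *FPTAS* if it is also deterministic.

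We use the approximation-preserving reductions of Dyer, Goldberg, Greenhill and Jerrum [10], written $\le_{\rm AP}$ and $\equiv_{\rm AP}$. There are two reference problems. The first is #SAT, which has no FPRAS unless NP = RP. The second is #BIS, the problem of counting independent sets in a bipartite graph. Liu and Yin [21] recently gave a subexponential approximation algorithm for #BIS, but no FPRAS is known.

We study the following problem.

*Name.* Spin$(A,\Delta)$.

*Instance.* A graph $G$ of maximum degree at most $\Delta$, and local fields $\mu_v$.

*Output.* The partition function $Z(G,\mu)$.

**Theorem 1** *Let $\Delta\ge3$, and let $A$ be a symmetric irreducible matrix with non-negative rational entries. Put $\rho_\Delta=(\Delta/(\Delta-2))^2$.*

1. *If $\rho(A)\le\rho_\Delta$, then* Spin$(A,\Delta)$ *has an FPRAS. If $\rho(A)<\rho_\Delta$, it has an FPTAS.*
2. *If $\rho(A)>\rho_\Delta$ and $A$ is monotone, then* Spin$(A,\Delta)\equiv_{\rm AP}$ #BIS.
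3. *If $\rho(A)>\rho_\Delta$ and $A$ is not monotone, then* Spin$(A,\Delta)\equiv_{\rm AP}$ #SAT. *Moreover, for some $c>0$ it is NP-hard to approximate $Z(G,\mu)$ within a factor $e^{c|V|}$.*

The ferromagnetic Potts matrix has cross-ratio $\lambda^2$. It is monotone for $q=2$. It is not monotone for $q>2$, because for any three spins $a<b<c$ the minor with rows $a,b$ and columns $b,c$ equals $1-\lambda$. The two theorems of [16] therefore have the following sharp form.

**Corollary 2** *Fix $q\ge2$, $\Delta\ge3$ and a rational $\lambda>1$. Consider the ferromagnetic Potts model with arbitrary local fields on graphs of maximum degree at most $\Delta$. It has an FPRAS if $\lambda\le\Delta/(\Delta-2)$. For larger $\lambda$ it is AP-interreducible with #BIS if $q=2$, and with #SAT if $q>2$.*

The algorithms allow the interaction to vary from edge to edge. In a *soft system*, each vertex has its own set of at most $q$ spins and a non-negative field that is not identically zero. Each edge has its own positive matrix, possibly rectangular, whose cross-ratio is the maximum in (1) over all rows $a,b$ and columns $c,d$. When all cross-ratios are at most $\rho$ and all degrees are at most $\Delta$, we write

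$$\theta=\frac{\sqrt\rho-1}{\sqrt\rho+1}=\tanh\Big(\frac{\log\rho}{4}\Big),\qquad \alpha=(\Delta-1)\theta .$$

The condition $\rho\le\rho_\Delta$ is the same as $\alpha\le1$.

**Theorem 3** *Consider a soft system on $n$ vertices with $\Delta\ge3$ and $\alpha\le1$. Put $N=\min\{n,1/(1-\alpha)\}$. The inverse spectral gap of the Glauber dynamics is at most $n(eN)^{150}$. The partition functions of such systems have an FPRAS, even when $q$, $\Delta$ and the rational edge matrices are part of the input.*

The bound on the gap does not depend on the number of spins or on the fields, and it is linear in $n$ when $\alpha$ is bounded away from $1$. We have not tried to optimise the exponent.

Our hardness results use the freedom to choose the fields, so they do not locate the threshold of a model with one prescribed field. Nor do we determine the complexity of #BIS itself.

We now describe the closest earlier work and the ideas that we borrow. The number $\theta$ is Birkhoff's contraction coefficient [3], which Mooij and Kappen [23] used to analyse belief propagation. Dobrushin's criterion [9] gives rapid mixing when $\Delta\theta<1$. For the Potts model on cubic graphs this means $\lambda<2$, whereas the threshold is $3$. Gamarnik and Katz [15] and Lu and Yin [22] gave deterministic algorithms for general multi-spin systems under more restrictive conditions. Our recursion is a multi-spin form of Weitz's [27], as in [15, 22, 24]. We obtain the exact threshold from it by propagating the whole set of feasible marginals instead of a single estimate.

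The proof of Theorem 3 uses spectral independence [2] and the localisation method of Chen and Eldan [8]. Critical two-spin systems were treated in this way in [5, 7], the latter by tilting edges, as we do.

For hardness we rely on the phase gadgets of Sly and others [4, 13, 25, 26]. A graph on pairs of spins similar to ours appears in the work of Kolmogorov and Živný [19]. Paths are used to create repulsion in [11, 12]. In particular, Galanis, Goldberg and Jerrum [11] proved a trichotomy for 0–1 matrices and 0–1 fields that holds from degree six.

### 1.3 Specifying the input parameters

All weights are rational and are written in binary. A field may vanish at some spins, which *restricts* the vertex to the others. To *pin* a vertex is to restrict it to one spin. Changing every weight by a factor of at most $e^{\delta}$ changes $Z$ by a factor of at most $e^{\delta(|V|+|E|)}$. Irrational weights arising in a reduction can therefore be rounded.

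**Observation 4** *If $\rho(A)<\infty$, then* Spin$(A,\Delta)$ *reduces to soft systems with the same degree bound and cross-ratio.*

*Proof.* We may assume that $G$ is connected and has an edge. If $A$ is positive, the instance is already soft. If $H$ is complete bipartite, then $Z=0$ unless $G$ is bipartite. In that case $Z$ is the sum of two terms, one for each way of matching the sides of $G$ to the sides of $H$. In both cases, a term in which some vertex has no available spin is zero, and every other term is the partition function of a soft system. □

### 1.4 Outline of the paper

Part 1 of Theorem 1 follows from Observation 4, Lemma 5 (Section 2) and Theorem 3 (Section 3). Section 4 finds two-spin systems inside $A$. Part 2 is proved in Section 5 and Part 3 in Section 6.

## 2 Deterministic approximation below the threshold

This section proves the following lemma.

**Lemma 5** *Fix $q$, $\Delta\ge3$ and $\rho<\rho_\Delta$. There is an FPTAS for soft systems with these parameters.*

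We write $\operatorname{osc}\varphi=\max\varphi-\min\varphi$.

### 2.1 Contraction along an edge

The next lemma is a form of Birkhoff's inequality.

**Lemma 6** *Let $B$ be a positive matrix with cross-ratio at most $\rho$, and let $p$ be a non-zero, non-negative vector indexed by its columns. Let $p^a$ be the probability distribution proportional to $B(a,\cdot)p(\cdot)$. For all rows $a,b$ and every function $\varphi$,*

$$|\mathbb E_{p^a}\varphi-\mathbb E_{p^b}\varphi|\le\theta\operatorname{osc}\varphi .$$

*Proof.* We may assume $\rho>1$. On the support of $p$, the ratio $L=p^a/p^b$ takes values in an interval $[\ell,\rho\ell]$ containing $1$, and $\mathbb E_{p^b}L=1$. By convexity, the total variation distance satisfies

$$\mathbb E_{p^b}(L-1)^+\le\frac{(\rho\ell-1)(1-\ell)}{(\rho-1)\ell}=\frac{\rho+1-\rho\ell-1/\ell}{\rho-1}\le\frac{(\sqrt\rho-1)^2}{\rho-1}=\theta. \qquad\square$$

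Fix a field $\mu$. For a positive vector $z$ define

$$g(z)=\frac{\sum_cB(a,c)\mu(c)z(c)}{\sum_cB(b,c)\mu(c)z(c)} .$$

Differentiate $\log g$ along the path $z^{1-t}(z')^{t}$ and apply Lemma 6. This gives

$$|\log g(z)-\log g(z')|\le\theta\operatorname{osc}(\log z-\log z'). \tag{2}$$

### 2.2 The recursion

For a vertex $v$ of a soft system, let $Z_v(a)$ be the total weight of the configurations with $\sigma(v)=a$, leaving out the factor $\mu_v(a)$. This number is positive for every spin $a$ of $v$.

Let $u_1,\dots,u_d$ be the neighbours of $v$. Let $B_k$ be the matrix on the edge $(v,u_k)$, with rows indexed by the spins of $v$. Fix two spins $a,b$. Define a soft system $I_k$ on $G-v$ by multiplying the field at $u_j$ by $B_j(a,\cdot)$ for $j<k$, and by $B_j(b,\cdot)$ for $j>k$. The field at $u_k$ is unchanged. Let $z_k$ be the vector $Z_{u_k}(\cdot)$ in the system $I_k$. Then

$$\frac{Z_v(a)}{Z_v(b)}=\prod_{k=1}^d\frac{\sum_cB_k(a,c)\mu_{u_k}(c)z_k(c)}{\sum_cB_k(b,c)\mu_{u_k}(c)z_k(c)} . \tag{3}$$

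Indeed, the $k$th numerator is the partition function of $G-v$ when $u_1,\dots,u_k$ see the spin $a$ at $v$ and the other neighbours see $b$. It equals the next denominator, so the product telescopes. Note that $u_k$ has degree at most $\Delta-1$ in $I_k$.

### 2.3 The algorithm

The systems $I_k$ depend on $a$ and $b$. Estimates of the various ratios $Z_v(a)/Z_v(b)$ therefore need not come from a common vector, and choosing one vector to represent them could enlarge the error. We avoid this by working with intervals.

The *width* of a positive interval $[x,y]$ is $\log(y/x)$. We describe a procedure of depth $\ell$ which, given a system and a vertex $v$, encloses every ratio $Z_v(a)/Z_v(b)$ in an interval of width at most $\deg(v)\,w_\ell$. Here

$$w_0=\log\rho,\qquad w_\ell=\alpha w_{\ell-1}+\delta,$$

and $\delta>0$ is a rounding tolerance.

The procedure encloses each factor of (3) and multiplies the intervals. At depth $0$ it uses the least and greatest values of $B_k(a,c)/B_k(b,c)$.

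At depth $\ell>0$ it calls the procedure of depth $\ell-1$ on $(I_k,u_k)$. Let $K$ be the set of positive vectors $z$ with $z(1)=1$ whose ratios $z(c)/z(c')$ all lie in the returned intervals. This is a polytope containing a multiple of $z_k$. Any $z,z'\in K$ satisfy

$$\operatorname{osc}(\log z-\log z')\le(\Delta-1)w_{\ell-1}.$$

The $k$th factor of (3) is a ratio of linear functions of $z$, so linear programming finds its minimum and maximum over $K$. By (2), these bound an interval of width at most $\alpha w_{\ell-1}$. We round its endpoints outwards to $O(\log(1/\delta))$ significant digits, adding at most $\delta$ to the width.

Since $\alpha<1$, we have $w_\ell\le\alpha^\ell\log\rho+\delta/(1-\alpha)$. We can thus make every width at most $\varepsilon/n$ with $\ell=O(\log(2n/\varepsilon))$ and $1/\delta=O(n/\varepsilon)$. The number of recursive calls is $O((q^2\Delta)^\ell)$, which is polynomial.

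Finally,

$$Z=Z_v(1)\sum_a\mu_v(a)\frac{Z_v(a)}{Z_v(1)},$$

and $Z_v(1)$ is the partition function of a soft system on $G-v$. Removing the vertices one at a time approximates $Z$ within a factor $e^{\varepsilon}$. This proves Lemma 5.

## 3 Glauber dynamics up to and including the threshold

This section proves Theorem 3, so we assume $\alpha\le1$. A step of the Glauber dynamics chooses a uniformly random vertex and resamples its spin from the Gibbs distribution, conditioned on all other spins. Put

$$S_n(\alpha)=1+\alpha+\dots+\alpha^{n-1}.$$

### 3.1 Bounding influences

Consider functions $\varphi_v$ of the spin at each vertex and functions $\psi_e$ of the two spins on each edge. Multiply each field by $e^{t\varphi_v}$ and each edge matrix, entrywise, by $e^{t\psi_e}$. Let $D_v(a)$ be the derivative of $\log Z_v(a)$ at $t=0$.

**Lemma 7** *Suppose that $\operatorname{osc}\psi_e\le1$ for every edge, and $\operatorname{osc}\varphi_u\le\Delta-\deg(u)$ for every vertex. Then $\operatorname{osc}D_v\le2\deg(v)S_n(\alpha)$ for every $v$.*

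*Proof.* We use induction on $n$. The claim is trivial if $v$ is isolated. Otherwise, differentiate the logarithm of (3).

In $I_k$, a neighbour $u_j$ with $j\ne k$ has one row of $\psi_{(v,u_j)}$ added to $\varphi_{u_j}$, and its degree falls by one. So $I_k$ satisfies the hypothesis. By induction,$$D'=\frac{d}{dt}\log z_k\Big|_{t=0}\quad\text{satisfies}\quad\operatorname{osc}D'\le2(\Delta-1)S_{n-1}(\alpha).$$

Put $p=\mu_{u_k}z_k$ and $\psi=\psi_{(v,u_k)}$. In the notation of Lemma 6, the $k$th factor contributes

$$\big[\mathbb E_{p^a}\psi(a,\cdot)-\mathbb E_{p^b}\psi(b,\cdot)\big]+(\mathbb E_{p^a}-\mathbb E_{p^b})(\varphi_{u_k}+D')$$

to $D_v(a)-D_v(b)$. As $\operatorname{osc}\varphi_{u_k}\le\Delta-1$, this is at most $1+\alpha+2\alpha S_{n-1}(\alpha)\le2S_n(\alpha)$ in absolute value. Summing over $k$ completes the induction. □

Let $\sigma_e$ denote the two spins on the edge $e$. Write $\Pi_ef=\mathbb E[f\mid\sigma_e]$, with expectations taken in the Gibbs distribution.

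**Lemma 8** *If $\mathbb Ef=0$, then $\sum_e\mathbb E[(\Pi_ef)^2]\le8\Delta S_n(\alpha)\,\mathbb E[f^2]$.*

*Proof.* Write $S=S_n(\alpha)$. Let $\Psi=\sum_e\psi_e(\sigma_e)$, where $\operatorname{osc}\psi_e\le M$ for all $e$. When all $\varphi_u$ vanish, $D_v(a)=\mathbb E[\Psi\mid\sigma(v)=a]$ for every spin $a$ of positive probability. By Lemma 7, conditioning on one spin therefore changes the expectation of $\Psi$ by at most $2\Delta SM$. A pinned system is still soft, so we can do this twice and obtain

$$|\Pi_e\Psi-\mathbb E\Psi|\le4\Delta SM. \tag{4}$$

The operator $T=\sum_e\Pi_e$ is self-adjoint on functions of mean zero, and the sum in the lemma is $\mathbb E[f\,Tf]$. Suppose that its largest eigenvalue $\Lambda$ is positive, and let $F$ be a corresponding eigenfunction.

Take $\psi_e=\Pi_eF$, extended to values of $\sigma_e$ of probability zero without increasing its oscillation. Then $\Psi=\Lambda F$, so $M=\max_e\operatorname{osc}\psi_e$ is positive. Now (4) gives $\Lambda|\psi_e|\le4\Delta SM$ for every $e$. Hence $\Lambda M\le8\Delta SM$. □

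### 3.2 Weakening the interactions

First we normalise the system. Replace each edge matrix $B$ by

$$\rho\,\frac{B(a,c)B(1,1)}{B(a,1)B(1,c)},$$

and absorb the row and column factors into the fields. The Gibbs distribution and the cross-ratios do not change, and all matrix entries now lie in $[1,\rho^2]$. We also note that

$$\Delta\log\rho\le2\Delta\log\frac{\Delta}{\Delta-2}\le6\log3<7. \tag{5}$$

For $s\in[0,1]$, the system at *level* $s$ is obtained by raising every matrix entry to the power $s$. Its cross-ratios are at most $\rho^s$, so Lemma 8 applies to it with

$$\alpha_s=(\Delta-1)\tanh(sx),\qquad x=\tfrac14\log\rho .$$

Define

$$\mathcal E(f)=\sum_v\mathbb E\big[\operatorname{Var}(f\mid\sigma(u),\,u\ne v)\big].$$

Let $C(s)$ be the least constant such that $\operatorname{Var}f\le C(s)\mathcal E(f)$ for all $f$, in the level-$s$ system under every pinning of positive probability. It is finite because each of these distributions is supported on a product set. The inverse spectral gap of the Glauber dynamics is at most $nC(1)$. At level $0$ the spins are independent, so $C(0)\le1$ by the Efron–Stein inequality.

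Fix a pinning, a level $s$, and $0<h\le s$. Draw $\sigma$ from this system. Independently for each edge $e$, with matrix $B_e$, reveal $\sigma_e$ with probability $1-B_e(\sigma_e)^{-h}$. Let $Y$ record the revealed edges and their spins.

Given $Y$, each unrevealed edge has weight $B_e^{s-h}$, and each revealed edge has both ends pinned. So the conditional distribution of $\sigma$ is a pinned system at level $s-h$. Further conditioning can only decrease an expected conditional variance. Therefore

$$\mathbb E[\operatorname{Var}(f\mid Y)]\le C(s-h)\,\mathcal E(f). \tag{6}$$

Next suppose that $\mathbb Ef=0$ and $\mathbb E[f^2]=1$. We expand

$$\operatorname{Var}\mathbb E[f\mid Y]=\sum_y\frac{\mathbb E[f\mathbf 1_{Y=y}]^2}{\Pr(Y=y)}$$

as $h\to0$. The constants implicit in $O(\cdot)$ may depend on the instance. They are uniform in $s$, $f$ and the pinning, because there are finitely many pinnings and all non-zero probabilities are bounded below uniformly in $s$.

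The outcome in which nothing is revealed contributes $O(h^2)$, since $\mathbb Ef=0$. Outcomes with two or more revealed edges have total probability $O(h^2)$, and also contribute $O(h^2)$. The outcome revealing only that $\sigma_e=\tau$ contributes

$$h\log B_e(\tau)\,\Pr(\sigma_e=\tau)\,\mathbb E[f\mid\sigma_e=\tau]^2+O(h^2).$$

Using $\log B_e\le2\log\rho$, Lemma 8 and (5), we get

$$\operatorname{Var}\mathbb E[f\mid Y]\le112\,hS_n(\alpha_s)+O(h^2).$$

Combining this with (6) and the law of total variance gives

$$C(s)\le\frac{C(s-h)}{1-112\,hS_n(\alpha_s)-O(h^2)}.$$

Iterate with $1/h$ an integer, and let $h\to0$. The result is

$$C(1)\le\exp\Big(112\int_0^1S_n(\alpha_s)\,ds\Big). \tag{7}$$

It remains to bound the integral. Since $x\ge\theta$ and $\theta\le\frac12$,

$$\frac{d\alpha_s}{ds}\ge(\Delta-1)x(1-\theta^2)\ge\tfrac34\alpha.$$

Thus $1-\alpha_s\ge(1-\alpha)+\frac34\alpha(1-s)$, which is at least $1-\alpha$ and at least $\frac34(1-s)$. It follows that

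$$\int_0^1S_n(\alpha_s)\,ds\le\frac43\int_0^1\min\{N,1/u\}\,du=\frac43(1+\log N).$$

By (7), $C(1)\le(eN)^{150}$, which gives the claimed bound on the gap.

### 3.3 Sampling and counting

Start the dynamics with each vertex at a spin that maximises its normalised field. This configuration has probability at least $q^{-n}\rho^{-\Delta n}$, and so at least $(qe^7)^{-n}$ by (5). The transition matrix is an average of orthogonal projections, so it has no negative eigenvalues. The distance from the Gibbs distribution is therefore at most $\varepsilon$ after

$$O\big(n(eN)^{150}(n\log(2q)+\log(1/\varepsilon))\big)$$

steps.

Soft systems with $\alpha\le1$ are closed under pinning, so the standard reduction from counting to sampling [18] applies. At each vertex in turn, use samples to find a spin with conditional probability at least $1/(2q)$. Estimate that probability within a factor $e^{\varepsilon/n}$, and pin the vertex. The partition function is the weight of the final configuration divided by the product of the $n$ conditional probabilities. This completes the proof of Theorem 3.

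## 4 The graph of pairs

From now on we assume $\rho(A)>\rho_\Delta$.

For proving hardness we may also assume that no two rows of $A$ are proportional. If two are, delete one of the two spins. This preserves irreducibility, parity and the cross-ratio. It also preserves whether $A$ is monotone, since the deleted spin can be reinserted next to its twin in any order. An instance for the smaller matrix becomes an instance for $A$ when the deleted spin is given field zero.

Write each pair in some fixed order. For pairs $P$ and $Q$, let $A[P,Q]$ be the corresponding $2\times2$ submatrix. The *graph of pairs* has an edge between $P$ and $Q$ whenever $\det A[P,Q]\ne0$, with loops allowed. The *sign* of an edge is the sign of this determinant. The sign of a closed walk is the product of the signs of its edges, and it does not depend on how the pairs are written.

An edge is *strong* if reordering the rows and columns of $A[P,Q]$, and scaling them by positive rationals, produces

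$$\begin{pmatrix}\beta&1\\1&1\end{pmatrix}\quad\text{with }0\le\beta<1/\rho_\Delta. \tag{8}$$

This is the case if $A[P,Q]$ has exactly one zero entry. It is also the case if $A[P,Q]$ is positive and has cross-ratio greater than $\rho_\Delta$.

### 4.1 Strong edges

**Lemma 9** *The graph of pairs is non-empty, and each of its components contains a strong edge.*

*Proof.* A pair exists because $\rho(A)>1$. We use the following fact: if $f$ and $g$ are non-constant functions on a set, then some two elements are separated by both. To see this, take $c,d$ with $f(c)\ne f(d)$. If $g(c)=g(d)$, choose $c'$ with $g(c')\ne g(c)$. Then $f$ separates $c'$ from $c$ or from $d$.

Suppose first that $\rho(A)<\infty$. For any pair $\{a,b\}$, the function $A(a,\cdot)/A(b,\cdot)$ is non-constant on $\Gamma(a)=\Gamma(b)$. By the fact above, any two pairs from one parity class have a common neighbour in the graph of pairs. If there are two classes, every pair has a neighbour from the other class. So the graph of pairs is connected. It contains the strong edge given by the maximum in (1).

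Now suppose that $\rho(A)=\infty$, and let $P=\{a,b\}$ be a pair.

*Case 1: $\Gamma(a)$ and $\Gamma(b)$ intersect but are different.* Take $c$ in both sets and $d$ in exactly one. Then $\{c,d\}$ is a pair, and $A[P,\{c,d\}]$ has exactly one zero.

*Case 2: $\Gamma(a)$ and $\Gamma(b)$ are disjoint.* Take a shortest even walk from $a$ to $b$, and move both ends one step inwards, to $a'$ and $b'$. The pair $\{a',b'\}$ is adjacent to $P$, because the submatrix is diagonal with positive diagonal entries. Its spins are joined by a shorter even walk, and $a\in\Gamma(a')\setminus\Gamma(b')$. Repeating this step eventually leads to Case 1.

*Case 3: $\Gamma(a)=\Gamma(b)$.* The function $A(a,\cdot)/A(b,\cdot)$ is non-constant on $\Gamma(a)$. If $c\mapsto\Gamma(c)$ is also non-constant there, then $P$ has a neighbour in Case 1. Otherwise $P$ has a neighbour $\{c,d\}\subseteq\Gamma(a)$ in Case 3, and we apply the same argument to it.

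If the argument fails again, then every spin in $\Gamma(a)$ has neighbourhood $\Gamma(c)$, and every spin in $\Gamma(c)$ has neighbourhood $\Gamma(a)$. Since $H$ is connected, it is then complete with all loops or complete bipartite. This contradicts $\rho(A)=\infty$. □

### 4.2 Negative closed walks

**Lemma 10** *If $A$ is not monotone, then the graph of pairs has a closed walk of negative sign.*

*Proof.* Suppose that every closed walk is positive. By following a spanning tree of each component, we can orient all pairs so that all edges become positive. Write $a\prec b$ for this orientation. Then

$$A(a,c)A(b,d)\ge A(a,d)A(b,c)\quad\text{whenever }a\prec b\text{ and }c\prec d. \tag{9}$$

On each parity class, $\prec$ is a tournament. We show that it has no cyclic triangle. It is then a linear order on each class, and so $A$ is monotone.

Suppose $a\prec b\prec c\prec a$. For a pair $\{x,y\}$, consider the three vectors $(A(i,x),A(i,y))$ with $i=a,b,c$. They lie in the non-negative quadrant. If all three are non-zero, then (9) says that their angles are monotone around the cycle, so they are parallel.

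We claim that no spin $x$ is adjacent to two of $a,b,c$. By cyclic symmetry, suppose that $x$ is adjacent to $a$ and $b$.

- If $x\notin\Gamma(c)$, take $y\in\Gamma(c)$. The three vectors are non-zero, but only the last has first coordinate zero. They are not parallel, which is a contradiction.
- If $x\in\Gamma(c)$, the three vectors are non-zero, and hence parallel, for every pair $\{x,y\}$. The rows $a$ and $b$ vanish outside the parity class of $x$. They are therefore proportional, contrary to our assumption.

Now take any $x\in\Gamma(a)$, $y\in\Gamma(b)$ and $z\in\Gamma(c)$. By the claim these are distinct, and (9) forces $x\prec y\prec z\prec x$.

Choose the cyclic triangle $a,b,c$ so that the shortest even walk from $a$ to $b$ is as short as possible. By the claim, this walk has length at least four. Taking $x$ and $y$ to be its second and penultimate vertices gives a cyclic triangle with a shorter walk, a contradiction. □

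### 4.3 Two-spin systems

Fix a strong edge $(P,Q)$, with $\beta$ as in (8). Consider the two-spin system with edge matrix (8) and the uniform field $(\xi,1)$. Let $\hat x$ be the positive fixed point of

$$x\mapsto\xi\Big(\frac{\beta x+1}{x+1}\Big)^{\Delta-1}.$$

The system is in the *non-uniqueness region* of the $\Delta$-regular tree if the derivative at $\hat x$ has absolute value greater than $1$ (see [20, 26]). That absolute value is

$$\frac{(\Delta-1)(1-\beta)\hat x}{(\beta\hat x+1)(\hat x+1)} .$$

Its supremum over $\hat x>0$ is $(\Delta-1)(1-\sqrt\beta)/(1+\sqrt\beta)$, which exceeds $1$ by (8). Every positive rational $\hat x$ is the fixed point for some rational $\xi$. We can therefore fix a rational $\xi$ in the non-uniqueness region.

We use two published results about this system. Part 1 below is the main theorem of Cai et al. [4], specialised to (8). Part 2 is a weak form of the existence of gadgets with "nearly-independent phase-correlated spins" in [4], which builds on [13, 25, 26].

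**Proposition 11** *Let $\Delta\ge3$, and let $0\le\beta<1$ and $\xi>0$ be rationals in the non-uniqueness region.*

1. *Approximating the partition function of the two-spin system on bipartite graphs of maximum degree at most $\Delta$ is AP-interreducible with #BIS.*
2. *There are distinct, strictly positive distributions $p_+,p_-$ on the two spins, and a polynomial $R$, with the following property. For every $t\ge1$ there is a bipartite graph $J_t$ of maximum degree at most $\Delta$ with $t$ terminals, all on one side and all of degree at most $\Delta-1$. Every assignment $\tau$ to the terminals has Gibbs probability within a factor $R(t)$ of*

$$\prod_vp_+(\tau(v))+\prod_vp_-(\tau(v)).$$

This two-spin system can be simulated exactly by $A$ on any bipartite graph. Restrict the vertices on one side to $P$ and those on the other to $Q$. Give each vertex the field $(\xi,1)$, multiplied by the appropriate row or column scaling from (8) raised to the power of its degree. Every configuration then has the same weight in both systems.

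## 5 Reductions to and from #BIS

The result of this section is the following.

**Lemma 12** *If $\rho(A)>\rho_\Delta$, then* #BIS $\le_{\rm AP}$ Spin$(A,\Delta)$. *If $A$ is monotone, then* Spin$(A,\Delta)\le_{\rm AP}$ #BIS.

The first statement follows from Lemma 9, Part 1 of Proposition 11, and the simulation just described.

The second statement is known [6, 17] and does not use the degree bound. We include a short reduction to the ferromagnetic Ising model with local fields, which is AP-reducible to #BIS by [16, Theorem 1].

Assume that $G$ is connected. If $H$ is bipartite, split $Z$ into two terms as in Observation 4, and let $B$ be the off-diagonal block of $A$. Otherwise let $B=A$. Number the rows and columns of $B$ in the monotone order, so that all its $2\times2$ minors are non-negative.

For $0<\delta<1$, the square matrices with entries $\delta^{(i-j)^2}$ also have non-negative $2\times2$ minors. Multiply $B$ by such a matrix on each side, and call the result $B_\delta$. It is positive, its $2\times2$ minors are non-negative by the Cauchy–Binet formula, and $B_\delta=B+O(\delta)$. Replace $B$ by $B_\delta$, and replace each zero field value by $\delta$.

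Encode the spin at $v$ by the Boolean variables $x_{v,i}=\mathbf 1[\sigma(v)\ge i]$ for $i\ge2$. The weight of an edge $(u,v)$ is then a product of one-variable factors and the factors $\kappa_{ij}^{\,x_{u,i}x_{v,j}}$, where

$$\kappa_{ij}=\frac{B_\delta(i,j)B_\delta(i-1,j-1)}{B_\delta(i,j-1)B_\delta(i-1,j)}\ge1.$$

The fields also give one-variable factors. Replace each constraint $x_{v,i+1}\le x_{v,i}$ by the penalty $\eta^{\,x_{v,i+1}(1-x_{v,i})}$, with $0<\eta<1$.

Up to one-variable factors, every two-variable factor now has the form $\kappa^{xx'}$ with $\kappa\ge1$. Since

$$\kappa^{xx'}=(\sqrt\kappa)^{\mathbf 1[x=x']}\,(\sqrt\kappa)^{x+x'-1},$$

we have a ferromagnetic Ising system with local fields, up to a known constant factor.

If $Z\ne0$, then $Z\ge z_0$ for an easily computed $z_0>0$ with polynomially many digits. Choose $\delta$, and then $\eta$, so that the additive error is at most $\varepsilon z_0/10$. Polynomially many digits suffice for both. Approximate the Ising partition function within a factor $e^{\varepsilon/10}$, and return $0$ if the answer is below $z_0/2$. This proves Lemma 12, and with it Part 2 of Theorem 1.

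## 6 Reduction from Max Cut

In this section we prove Part 3 of Theorem 1. The starting point is the following problem, which is NP-hard for some constant $\gamma>0$ [1].

*Name.* Gap Max Cut.

*Instance.* An integer $b$ and an $n$-vertex graph $F$ of maximum degree at most three. The maximum cut size $\operatorname{mc}(F)$ is promised to be at most $b$ or at least $b+\gamma n$.

*Output.* Which of the two alternatives holds?

Suppose that $\rho(A)>\rho_\Delta$ and that $A$ is not monotone. By Lemma 10, some component of the graph of pairs contains a negative closed walk. By Lemma 9, the same component contains a strong edge $(P,Q)$. Going from $P$ to the closed walk and back along the same route does not change the sign. So there is a negative closed walk $P=P_0,P_1,\dots,P_\ell=P$.

A *connector* is a path with $\ell$ edges whose vertices are restricted to $P_0,\dots,P_\ell$ in turn. Its internal vertices have field $1$ on their permitted spins. Summing over them gives the non-negative $2\times2$ matrix

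$$M=A[P_0,P_1]\cdots A[P_{\ell-1},P_\ell],\qquad\det M<0 .$$

Take $p_+$ and $p_-$ from Proposition 11, and regard them as distributions on $P$. For $y,y'\in\{+,-\}$ put

$$W(y,y')=p_y^{\mathsf T}Mp_{y'} .$$

The entries of $W$ are positive. Since $p_+$ and $p_-$ are linearly independent, $\det W<0$. Hence

$$r=\frac{W(+,-)\,W(-,+)}{W(+,+)\,W(-,-)}>1 .$$

With $\omega=W(+,+)/W(-,-)$, two connectors running in opposite directions give

$$W(y,y')W(y',y)=W(-,-)^2\;r^{\mathbf 1[y\ne y']}\;\omega^{\mathbf 1[y=+]+\mathbf 1[y'=+]} .$$

We cancel the last factor with fields. For the field $\nu=(x,1)$ on $P$, the ratio $(p_+\cdot\nu)/(p_-\cdot\nu)$ is continuous and strictly monotone in $x$, and it equals $1$ at $x=1$. Put $\eta=\gamma\log r/30$. There are then an integer $L$ and a rational $x>0$ such that

$$\Big|\log\omega+L\log\frac{p_+\cdot\nu}{p_-\cdot\nu}\Big|\le\eta .$$

Consequently, for some constant $C>0$,

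$$\Big|\log\frac{W(y,y')\,W(y',y)\,(p_y\cdot\nu)^L(p_{y'}\cdot\nu)^L}{C\,r^{\mathbf 1[y\ne y']}}\Big|\le2\eta\quad\text{for all }y,y'. \tag{10}$$

Since $R$ is a polynomial, we can choose a constant $k$ such that, with $t=3k(L+2)$,

$$\log(2R(t))\le\tfrac1{10}\gamma k\log r. \tag{11}$$

Fix the graph $J_t$ from Proposition 11, and let $Z_J$ be its two-spin partition function.

Given $F$, construct an instance $(G,\mu)$ of Spin$(A,\Delta)$ as follows. For each vertex of $F$, take a copy of $J_t$ and simulate the two-spin system on it as in Section 4.3, with the terminals restricted to $P$. For each edge $(i,j)$ of $F$, do the following $k$ times, always using terminals that have not been used before.

- Join copy $i$ to copy $j$ by two connectors, one in each direction, whose ends are terminals.
- In each of the two copies, multiply the fields of $L$ further terminals by $\nu$.

There are enough terminals, and each receives at most one new edge. So $G$ is a simple graph of maximum degree at most $\Delta$. It has at most $Kn$ vertices, for a constant $K$.

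Apply Part 2 of Proposition 11 to every copy, and expand the product. We find that $Z(G,\mu)/Z_J^{\,n}$ is within a factor $R(t)^n$ of

$$\sum_{y\in\{+,-\}^{V(F)}}\ \prod_{(i,j)\in E(F)}\Big[W(y_i,y_j)\,W(y_j,y_i)\,(p_{y_i}\cdot\nu)^L(p_{y_j}\cdot\nu)^L\Big]^k .$$

This sum is within a factor $2^n$ of its largest term. Let $m=|E(F)|\le3n/2$. By (10) and (11),

$$\begin{aligned}\big|\log Z(G,\mu)-n\log Z_J-km\log C-k\operatorname{mc}(F)\log r\big|&\le n\log(2R(t))+3\eta kn\\&\le\tfrac15\gamma kn\log r .\end{aligned}$$

The two alternatives in Gap Max Cut differ by at least $\gamma kn\log r$ in the term $k\operatorname{mc}(F)\log r$. Take $c=\gamma k\log r/(5K)$. An approximation of $Z(G,\mu)$ within a factor $e^{c|V(G)|}$ determines that term to within two fifths of the gap, and so distinguishes the alternatives. The numbers $\log Z_J$, $\log C$ and $\log r$ are constants, and are needed only to constant precision. This proves the NP-hardness claimed in Part 3.

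In particular, a randomised approximation scheme for Spin$(A,\Delta)$ can serve as an NP oracle, with its error probability reduced by repetition. Such an oracle suffices to approximate #SAT (see [10, Theorem 1] and its proof). Hence #SAT $\le_{\rm AP}$ Spin$(A,\Delta)$. Conversely, clearing denominators turns $Z(G,\mu)$ into a function in #P, and every such function is AP-reducible to #SAT [10]. This completes the proof of Theorem 1.
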